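# Cancellation Without Reversal: A Sharp Rank Bound for Contrast Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The CUBE estimator removes odd-order contamination from pairwise contrasts by querying every configuration together with its global reversal. We determine what this cancellation costs without reversal. Let $k\ge3$ be odd, and suppose that an equal-weight design cancels all odd components of order at most $k-2$. If $n$ of its queries are unpaired, they span at most $(k+2)n/2^{k+1}$ dimensions, with equality exactly for independent half-fraction blocks. No orthogonality or regularity is assumed. A reversal-free design of this kind that identifies $d$ main effects therefore needs $2^{k+1}d/(k+2)$ queries, against $2d$ with reversal, and a pairwise balanced one below that budget must be reversal-symmetric. The proof differentiates relations among the powers of one generic linear form in characteristic two. It also shows, for every $k\ge2$, that a binary linear code of length $n$ with weights divisible by $2^k$ has dimension at most $(k+2)n/2^{k+1}$, which is sharp.

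## 1 Introduction

Contrast estimators recover many interactions of a response $h:\{-1,+1\}^d\to\mathbb R$ from one shared set of queries. In CUBE (Kim et al., 2025), each query $x$ is accompanied by $-x$. This makes every pairwise estimate invariant to all odd-order components of $h$, and the minimax theorem of that paper compares CUBE only with designs having the same symmetry.

Reversal has a cost, since the two queries of a pair give a single value of the even part of $h$. In the ablation of Kim et al., dropping reversal halves the mean squared error caused by a disjoint pair, but lets main effects and third-order terms leak in. A design could try to avoid both losses by cancelling the low odd orders through some other arrangement of its queries.

We ask how many queries such an arrangement needs. Cancelling odd components through order $k-2$ means that the odd design moments vanish through order $k$. The answer is governed by
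$$\beta_k=\frac{k+2}{2^{k+1}}.$$
Paired queries can contribute one half of a dimension each to the rank of the design. Unpaired queries contribute at most $\beta_k$ each.

Two weaker facts are classical. Self-orthogonality bounds the rank of $n$ unpaired queries by $n/2$, and the minimum distance of Reed–Muller codes gives $n\ge2^{k+1}$ when $n>0$. We need a bound that grows with both the rank and the order. To obtain it, we multiply the column space modulo two by powers of a generic linear form. Either the resulting space is large, or there are many linear relations. Differentiating those relations produces a second space, and both spaces are self-orthogonal.

The contributions are:

- **A sharp rank bound at every order.** We bound the rank of the unpaired queries of an arbitrary equal-weight design, allowing repeated rows, and determine all cases of equality (Theorem 4.9).
- **The exact budget at which reversal is forced.** A pairwise balanced design with the stated cancellation and fewer than $d/\beta_k$ queries cancels every odd order (Corollary 4.10).
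- **Sharp bounds for trades and codes.** The same argument bounds the dimension of binary trades, integer trades and divisible codes, and gives a stronger sharp bound for indecomposable binary trades (Theorems 4.5 and 4.7, Corollary 4.8).

## 2 Related Work

### 2.1 Reversal and Foldover Designs

Paired sampling is widely used for Shapley estimation, where Fumagalli et al. (2026) explain it by an odd–even decomposition. In design theory, reversal-symmetric designs are called foldovers. For regular fractions with $B$ runs, resolution IV and $d>5B/16$ force a foldover (Davydov & Tombak, 1990; Chen & Cheng, 2006). Geelen (2014) proved the corresponding threshold $d>\beta_kB$ at every odd order, in the language of binary matroids. Both results use the group structure of a regular fraction.

For nonregular arrays of strength three, Butler (2007) obtained the threshold $d\ge B/3$; see Xu et al. (2009). Eendebak (2026) showed that a design whose moments vanish in orders $1,2,3,5,7$ is a foldover or has at least $256$ runs. Corollary 4.10 extends the theorems of Davydov–Tombak and Geelen to all nonregular designs, and replaces $256$ by $256d/9$. Theorem 4.9 does not need pairwise balance at all.

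### 2.2 Trades and Divisible Codes

Signed point sets with vanishing low-order moments are called trades. Over $\mathbb F_2$ they are the supports of Reed–Muller codewords. Small ones have been classified (Kasami & Tokura, 1970; Ghorbani et al., 2020; Nezami & Haah, 2022), whereas our bounds hold at every size.

For binary codes of length $n$ with weights divisible by $2^k$, the bound of Ward (1992) gives dimension at most $(k+1)\lfloor n/2^k\rfloor$. Liu (2010) obtained the exact bound and the extremal code for $k\ge3$ conditionally, assuming that a certain nonzero weight occurs. Betsumiya & Munemasa (2012) classified the maximal codes for $k=3$ and $n=48$. Corollary 4.8 is unconditional.

### 2.3 Generic Linear Algebra

Several ingredients of the proof have precedents. Counting the binary digits of an exponent is the standard description of Reed–Muller codes as extended cyclic codes (Kasami et al., 1968). Perturbing a generic linear relation goes back to the study of matrix spaces of bounded rank (Flanders, 1962). Derivations in generic parameters over $\mathbb F_2$ are central to Papadakis & Petrotou (2020). Stabilizer algebras appear in Kneser's theorem for products of codes (Mirandola & Zémor, 2015). We prove the versions needed here.

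## 3 Setting

### 3.1 Cancellation Target

A design is a list $D=(x_1,\ldots,x_B)$ of points of $\{-1,+1\}^d$, with $d\ge2$ and repetitions allowed. With $\phi_A(x)=\prod_{j\in A}x_j$, define
$$w_D(A)=\frac1B\sum_{x\in D}\phi_A(x),\qquad \widehat\theta_S(h)=\frac1B\sum_{x\in D}h(x)\phi_S(x).$$
The design is *pairwise balanced* if $w_D(A)=0$ for $|A|=2$. For odd $k\ge3$, it is *$k$-cancelling* if $w_D(A)=0$ whenever $|A|$ is odd and at most $k$.

Since $\widehat\theta_S(\phi_R)=w_D(R\triangle S)$, a design is $k$-cancelling exactly when all its pairwise contrasts are unchanged by adding an odd polynomial of degree at most $k-2$ to $h$. Thus $k=3$ cancels main effects, and $k=5$ also cancels third-order terms. Both properties are preserved by switching the levels of any feature.

### 3.2 Unpaired Queries

Delete pairs $\{x,-x\}$ from $D$ until none remains. We call the resulting multiset the *residual* of $D$. It is empty exactly when $D$ is reversal-symmetric, and it has the same odd moment sums as $D$.

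The basic reversal-free example is the half fraction
$$F_k=\{x\in\{-1,+1\}^{k+2}:x_1\cdots x_{k+2}=1\},$$
with $2^{k+1}$ rows and rank $k+2$. A *half-fraction block* is obtained from $F_k$ by repeating, negating and permuting columns.

### 3.3 Binary Trades

The algebraic results hold for every integer $k\ge2$. Let $\Gamma$ be a set of size $n\ge1$. Let $W\subseteq\mathbb F_2^\Gamma$ be a subspace that contains the constant function $1$ and separates the points of $\Gamma$. Products of functions are pointwise, and $\operatorname{tr}f=\sum_{b\in\Gamma}f(b)$. A subspace $C\subseteq W$ is *$k$-null* if
$$\operatorname{tr}(fz_1\cdots z_{k-1})=0\qquad(f\in C,\ z_1,\ldots,z_{k-1}\in W).\tag{3.1}$$

A subset of $\Gamma$ is a *$k$-trade* if every product of $k$ elements of $W$ sums to zero over it. A $k$-trade is *indecomposable* if no nonempty proper subset is a $k$-trade. By *the indecomposable case* we mean that $C=W$ and $\Gamma$ is an indecomposable $k$-trade.

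## 4 Theory

In Sections 4.1 and 4.2, $C$ is a fixed $k$-null subspace of $W$.

### 4.1 Generic Powers and Multipliers

Let $e_1,\ldots,e_r$ be a basis of $W$, and let $\mathbb K=\mathbb F_2(c_1,\ldots,c_r)$ be a rational function field. Write $C_{\mathbb K}$ and $W_{\mathbb K}$ for the spans of $C$ and $W$ in $\mathbb K^\Gamma$. Equation (3.1) extends to these spaces by multilinearity. Put
$$\ell=\sum_jc_je_j.$$
The values $\ell(b)$ are distinct because $W$ separates points. Since $e_j^2=e_j$,
$$\ell^{2^a}=\sum_jc_j^{2^a}e_j\in W_{\mathbb K}\qquad(a\ge0).\tag{4.1}$$
For $\nu\ge1$, define
$$U_\nu=\sum_{0\le i<\nu}\ell^iC_{\mathbb K},\qquad u_\nu=\dim U_\nu,\qquad \mathcal M_\nu=\{g\in\mathbb K^\Gamma:gW_{\mathbb K}\subseteq U_\nu\}.$$
We call the elements of $\mathcal M_\nu$ *multipliers*. A subspace is *self-orthogonal* if $\operatorname{tr}(fg)=0$ for all its elements $f,g$. This bilinear form is nondegenerate on $\mathbb K^\Gamma$, so such a subspace has dimension at most $n/2$.

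**Lemma 4.1 (Vanishing sums).** *The functional $\operatorname{tr}$ vanishes on $U_{2^k-1}$, and $U_{2^{k-2}}$ is self-orthogonal.*

*Proof.* By (4.1), $\ell^i$ is a product of as many elements of $W_{\mathbb K}$ as $i$ has nonzero binary digits. If $i\le2^k-2$, there are at most $k-1$ such digits. Padding with factors $1$ in (3.1) gives $\operatorname{tr}(f\ell^i)=0$ for $f\in C_{\mathbb K}$.

If $i\le2^{k-1}-2$, there are at most $k-2$ such digits. Since $C\subseteq W$, we get $\operatorname{tr}(ff'\ell^i)=0$ for $f,f'\in C_{\mathbb K}$. ∎

**Lemma 4.2 (Relations give multipliers).** *For every $\nu\ge1$,*
$$2u_\nu-u_{2\nu}\le\dim\mathcal M_{2\nu}.$$

*Proof.* Let $\mathcal R$ be the space of polynomials $P(t)=\sum_{i<2\nu}p_it^i$ with $p_i\in C_{\mathbb K}$ and $P(\ell)=0$. Then
$$\dim\mathcal R=2\nu\dim C-u_{2\nu}.$$
The derivation $\partial_j=\partial/\partial c_j$, applied coordinatewise, preserves $C_{\mathbb K}$ and sends $\ell$ to $e_j$. Applying it to $P(\ell)=0$ gives
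$$e_jP'(\ell)=\sum_{i<2\nu}(\partial_jp_i)\ell^i\in U_{2\nu}.$$
Thus $P\mapsto P'(\ell)$ is a $\mathbb K$-linear map from $\mathcal R$ to $\mathcal M_{2\nu}$.

Write $P(t)=P_0(t^2)+tP_1(t^2)$ with $\deg P_0,\deg P_1<\nu$. In characteristic two, $P'(t)=P_1(t^2)$. The kernel of the map therefore consists of the pairs with $P_0(\ell^2)=P_1(\ell^2)=0$.

In a basis of $C$ over $\mathbb F_2$, the matrix of evaluation at $\ell^2$ is the entrywise square of the matrix of evaluation at $\ell$. Squaring the entries squares every minor, so on polynomials of degree below $\nu$ both matrices have rank $u_\nu$. The kernel has dimension $2(\nu\dim C-u_\nu)$, and the image has dimension $2u_\nu-u_{2\nu}$. ∎

**Lemma 4.3 (Growth of multipliers).** *Let $1\le\nu\le2^k-1$, let $V\subseteq\mathcal M_\nu$ be a subspace, and put $V^+=V+\ell V$. Then $V^+\subseteq\mathcal M_{\nu+1}$ and*
$$\frac{\dim V^+}{\nu+1}\ge\frac{\dim V}{\nu}.\tag{4.2}$$
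*In the indecomposable case, for $\nu\ge2$,*
$$\frac{\dim V^+-1}{\nu}\ge\frac{\dim V-1}{\nu-1}.\tag{4.3}$$

*Proof.* The inclusion follows from the definitions. Put $\Delta=\dim V^+-\dim V$ and
$$V^{(i)}=\{g:g,\ell g,\ldots,\ell^ig\in V\}.$$
The map $g\mapsto\ell^{i+1}g+V$ from $V^{(i)}$ to $V^+/V$ has kernel $V^{(i+1)}$. Hence
$$\dim V\le i\Delta+\dim V^{(i)}.\tag{4.4}$$

Let $g\in V^{(\nu)}$. Then $\ell^igC_{\mathbb K}\subseteq U_\nu$ for $0\le i\le\nu$, so multiplication by $g$ and by $\ell g$ preserves $U_\nu$. Also $g=g\cdot1\in U_\nu$. Suppose $g(b)\ne0$. Since $\ell$ is injective, the pair $(g,\ell g)$ takes its value at $b$ nowhere else. The indicator $1_{\{b\}}$ is therefore a polynomial in $g$ and $\ell g$, and $g(b)1_{\{b\}}\in U_\nu$. This contradicts Lemma 4.1. Thus $V^{(\nu)}=0$, and (4.4) gives (4.2).

Now assume the indecomposable case and let $g\in V^{(\nu-1)}$. Multiplication by $g$ preserves $U_\nu$. It also preserves $U_{2^k-1}$, which is a sum of spaces $\ell^iU_\nu$. The indicator $\pi$ of a nonempty level set of $g$ is a polynomial in $g$, so it has the same property. For $f\in W$, Lemma 4.1 and (4.1) give
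$$0=\operatorname{tr}\big(\pi f\ell^{2^{k-1}-1}\big)=\sum_{j_0,\ldots,j_{k-2}}\Big(\prod_{a=0}^{k-2}c_{j_a}^{2^a}\Big)\operatorname{tr}(\pi fe_{j_0}\cdots e_{j_{k-2}}).$$
The traces on the right lie in $\mathbb F_2$. Different index tuples give different monomials, by uniqueness of binary expansions. All these traces therefore vanish, and the level set is a $k$-trade. It must be all of $\Gamma$, so $g$ is constant. Thus $\dim V^{(\nu-1)}\le1$, and (4.4) gives (4.3). ∎

### 4.2 Sharp Binary Bound

Define $s=(n-2)/(2^{k+1}-2)$.

**Proposition 4.4 (Few multipliers).** *For $2\le\nu\le2^{k-2}$,*
$$\dim\mathcal M_\nu\le\frac{\nu n}{2^{k+1}}.$$
*In the indecomposable case, $\dim\mathcal M_\nu\le1+(\nu-1)s$.*

*Proof.* Let $V=\sum_{i=0}^{2^k-\nu}\ell^i\mathcal M_\nu$. Apply Lemma 4.3 successively at $\nu,\nu+1,\ldots,2^k-1$. In the two cases this gives, respectively,
$$\dim V\ge\frac{2^k}{\nu}\dim\mathcal M_\nu,\qquad \dim V-1\ge\frac{2^k-1}{\nu-1}(\dim\mathcal M_\nu-1).$$
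It suffices to show that $V$ is self-orthogonal.

Take $g,g'\in\mathcal M_\nu$ and $0\le i\le2^{k+1}-2\nu$. Let $p$ be the largest of $0,2^{k-1},2^k$ that is at most $i$. Then
$$i-p\le2^k-2\nu.$$
This is immediate if $p=2^k$. Otherwise it follows from $i-p<2^{k-1}$ and $2\nu\le2^{k-1}$.

Since $\ell^p\in W_{\mathbb K}$, we have $g'\ell^p\in U_\nu$. Since $C\subseteq W$, we have $gU_\nu\subseteq U_{2\nu-1}$. Consequently,
$$gg'\ell^i\in\ell^{i-p}U_{2\nu-1}\subseteq U_{2^k-1},$$
and its trace vanishes by Lemma 4.1. ∎

**Theorem 4.5 (Binary dimension bound).** *Every $k$-null subspace satisfies*
$$\dim C\le\beta_kn.\tag{4.5}$$
*If $\Gamma$ is an indecomposable $k$-trade, then*
$$n\ge2+\frac{2^{k+1}-2}{k+1}(\dim W-1).\tag{4.6}$$

*Proof.* Telescoping, followed by Lemmas 4.1 and 4.2, gives
$$\dim C=u_1=\frac{u_{2^{k-2}}}{2^{k-2}}+\sum_{j=1}^{k-2}\frac{2u_{2^{j-1}}-u_{2^j}}{2^j}\le\frac{n}{2^{k-1}}+\sum_{j=1}^{k-2}\frac{\dim\mathcal M_{2^j}}{2^j}.$$
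By Proposition 4.4, each of the $k-2$ summands is at most $n/2^{k+1}$. This proves (4.5).

In the indecomposable case, use $n/2^{k-1}=4s+2^{2-k}(1-s)$ to obtain
$$\dim W\le4s+2^{2-k}(1-s)+\sum_{j=1}^{k-2}\big(s+2^{-j}(1-s)\big)=1+(k+1)s.$$
This is (4.6). ∎

### 4.3 Multiplicities and Real Rank

A query of even multiplicity disappears modulo two. We retain such queries by sorting them according to the $2$-adic valuation of their multiplicity. Given $\lambda:\Gamma\to\mathbb Z\setminus\{0\}$, let $\Gamma_v$ be the set where $\lambda$ has valuation $v$, and put $\|\lambda\|_1=\sum_b|\lambda(b)|$.

**Lemma 4.6 (Layered bound).** *Let $C\subseteq W$ be a subspace. Suppose that, for $0\le v\le k-2$,*
$$\sum_{b\in\Gamma_v}(fz_1\cdots z_{k-v-1})(b)=0\tag{4.7}$$
*whenever $z_i\in W$ and $f\in C$ vanishes on $\Gamma_0\cup\cdots\cup\Gamma_{v-1}$. Then $\dim C\le\beta_k\|\lambda\|_1$. For $k\ge3$, equality forces $|\lambda|\equiv1$.*

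*Proof.* Let $C_v$ consist of the restrictions to $\Gamma_v$ of the elements of $C$ that vanish on all lower layers. Then $\dim C=\sum_v\dim C_v$. For $v\le k-2$, the space $C_v$ is $(k-v)$-null in $W|_{\Gamma_v}$, so
$$\dim C_v\le\frac{k-v+2}{2^{k-v+1}}|\Gamma_v|\le2^v\beta_k|\Gamma_v|.$$
For $v\ge k-1$, we have $2^v\beta_k\ge(k+2)/4\ge1$, and the same bound follows from $\dim C_v\le|\Gamma_v|$. Sum over $v$ and use $2^v\le|\lambda|$ on $\Gamma_v$.

If $k\ge3$, the bound is strict on every nonempty layer with $v\ge1$. Equality therefore requires $\Gamma=\Gamma_0$ and then $|\lambda|\equiv1$. ∎

**Theorem 4.7 (Rank of an integer trade).** *Let $k\ge2$, $\Gamma\subseteq\{0,1\}^m$ and $\lambda:\Gamma\to\mathbb Z\setminus\{0\}$. Suppose that $\sum_b\lambda(b)p(b)=0$ for every real polynomial $p$ of degree at most $k$. Then the space $E$ of real affine functions restricted to $\Gamma$ satisfies*
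$$\dim E\le\beta_k\|\lambda\|_1.$$

*Proof.* The space $E$ is spanned by integer vectors, so $L=E\cap\mathbb Z^\Gamma$ has rank $\dim E$. Since $L\cap2\mathbb Z^\Gamma=2L$, its reduction $W$ modulo two has dimension $\dim E$. It contains $1$ and the coordinate functions, so it separates points.

We verify (4.7) with $C=W$. Choose lifts $\tilde f,\tilde z_i\in L$. The hypothesis gives
$$\sum_b\lambda(b)\,\tilde f(b)^{v+1}\,\tilde z_1(b)\cdots\tilde z_{k-v-1}(b)=0.$$
Terms from lower layers are divisible by $2^{v+1}$ because $\tilde f$ is even there. Terms from higher layers are divisible by $2^{v+1}$ because $\lambda$ is. Dividing by $2^v$ and reducing modulo two gives (4.7). ∎

**Corollary 4.8 (Divisible codes).** *Let $k\ge2$. A binary linear code of length $n$ whose weights are divisible by $2^k$ has dimension at most $\beta_kn$. For $k\ge3$, equality holds exactly for direct sums of copies of the first-order Reed–Muller code $\mathrm{RM}(1,k+1)$, up to permutation of coordinates.*

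*Proof.* Let $\Gamma$ be the set of distinct columns of a generator matrix, with multiplicities $\lambda$. View the code as $C\subseteq\mathbb F_2^\Gamma$ and put $W=C+\langle1\rangle$. The identity
$$\operatorname{wt}(f_1+\cdots+f_j)=\sum_{\emptyset\ne J\subseteq[j]}(-2)^{|J|-1}\operatorname{wt}\Big(\prod_{i\in J}f_i\Big)$$
shows by induction that a product of $j\le k$ codewords has weight divisible by $2^{k+1-j}$.

In (4.7) we may take $z_i\in C\cup\{1\}$. The product then involves between $1$ and $k-v$ codewords, so its weight is divisible by $2^{v+1}$. Lower layers contribute nothing to this weight, and higher layers contribute multiples of $2^{v+1}$. Its support therefore meets $\Gamma_v$ in an even number of points, and Lemma 4.6 applies. Equality is treated in Appendix A.1. ∎

### 4.4 The Cost of Avoiding Reversal

**Theorem 4.9 (Rank of the unpaired queries).** *Let $k\ge3$ be odd. If the residual of a $k$-cancelling design has $n$ rows, counted with multiplicity, and real rank $\rho$, then*
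$$\rho\le\frac{k+2}{2^{k+1}}\,n.$$
*Equality holds exactly when the residual is a union of half-fraction blocks with linearly independent row spaces.*

*Proof.* Assume $n>0$. To each distinct residual row $x$, of multiplicity $m(x)$, assign
$$b(x)=\Big(\frac{1-x_1x_j}{2}\Big)_{j\in[d]}\in\{0,1\}^d,\qquad \lambda(b(x))=m(x)x_1.$$
The points $b(x)$ are distinct because the residual has no reversal pair, and $\|\lambda\|_1=n$. The affine functions of $b(x)$ are exactly the functions $x_1\langle a,x\rangle$ with $a\in\mathbb R^d$. They form a space of dimension $\rho$.

Since $k$ is odd,
$$\sum_x\lambda(b(x))\prod_{i=1}^kx_1\langle a_i,x\rangle=\sum_xm(x)\prod_{i=1}^k\langle a_i,x\rangle.$$
The last product is a combination of characters of odd order at most $k$, so the sum vanishes. Constant factors are allowed, so this covers every polynomial of degree at most $k$ in $b(x)$. Theorem 4.7 gives the bound. Equality is treated in Appendix A.2. ∎

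**Corollary 4.10 (Budget and forced reversal).** *Let $D$ be a $k$-cancelling design with $B$ rows, of which $n$ lie in its residual.*

1. *If $D$ has rank $d$, then $B\ge2d+(1-2\beta_k)n$. In particular, a reversal-free design of rank $d$ has $B\ge d/\beta_k$.*
2. *If $D$ is pairwise balanced and $B<d/\beta_k$, then $D$ is reversal-symmetric. If it is pairwise balanced and $B=d/\beta_k$, it is a union of reversal pairs and half-fraction blocks.*

*Proof.* The first part follows from $d\le\rho+(B-n)/2$ and $\rho\le\beta_kn$.

For the second, pairwise balance gives $\sum_{x\in D}xx^{\mathsf T}=BI$. The part of this sum coming from the residual has rank $\rho$, trace $nd$, and eigenvalues at most $B$. Therefore
$$nd\le B\rho\le B\beta_kn.$$
If $B\beta_k<d$, then $n=0$. If $B\beta_k=d$, equality holds in Theorem 4.9. ∎

## 5 Constructions

### 5.1 Construction 1: Optimal Reversal-Free Designs

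**Setup.** Let $k\ge3$ be odd and let $G$ be an invertible $m\times m$ sign matrix. For example, take $G_{ij}=1$ when $j\le i$ and $G_{ij}=-1$ otherwise. Consider the design $F_k\otimes G$.

**Analysis.** It has $2^{k+1}m$ rows and rank $(k+2)m$. Every odd moment of order at most $k$ has a vanishing odd moment of $F_k$ as a factor. There is no reversal pair, since distinct rows of $G$ are not proportional and $F_k$ has no such pair. For any $d\ge(k+2)m$, repeat a column until there are $d$ columns, and add $d-(k+2)m$ reversal pairs that complete the rank. This attains equality in the first part of Corollary 4.10.

Now let $d\ge k+2$ and let $B\ge d/\beta_k$ be a power of two. Take $G$ to be the Sylvester Hadamard matrix of order $B/2^{k+1}$. The product is then pairwise balanced. Keep $d$ of its columns, including the $k+2$ that come from the all-ones column of $G$. These already exclude reversal pairs. The threshold in the second part of Corollary 4.10 is thus exact at every power-of-two budget.

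### 5.2 Construction 2: Optimal Indecomposable Trades

**Setup.** For an integer $s\ge1$, divide $(k+1)s$ binary coordinates into $s$ groups of size $k+1$. Let $Q_i$ be the subcube in which group $i$ is free, earlier groups are all ones, and later groups are all zeros. Let $\Gamma$ be the symmetric difference of the $Q_i$, and let $W$ be its space of affine functions.

**Analysis.** Consecutive cubes share one point and other pairs are disjoint. Hence $\Gamma$ is a $k$-trade with
$$n=(2^{k+1}-2)s+2,\qquad \dim W=(k+1)s+1.$$

To check indecomposability, let $T\subseteq\Gamma$ be a $k$-trade. Its projection to group $i$, counted modulo two, is empty or the whole $(k+1)$-cube. So $T$ contains all or none of the points of $Q_i$ on which group $i$ is nonconstant. It therefore differs from a symmetric difference of cubes by a trade among the $s+1$ remaining points. These points are affinely independent, so that trade is empty. Since $T$ omits the shared points, it uses all the cubes or none. Thus (4.6) is attained for every integer $s\ge1$.

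## 6 Discussion

### 6.1 Reversal as a Consequence of Low-Order Cancellation

The first thresholds are as follows.

| $k$ | Orders cancelled from pairwise contrasts | Pairwise balance forces reversal when |
|---|---|---|
| 3 | 1 | $B<16d/5$ |
| 5 | 1, 3 | $B<64d/7$ |
| 7 | 1, 3, 5 | $B<256d/9$ |
| 9 | 1, 3, 5, 7 | $B<1024d/11$ |

Below these budgets, replacing reversal symmetry by $k$-cancellation leaves the comparison class of Kim et al. unchanged, so their minimax lower bound holds under the weaker assumption. The two smallest admissible CUBE budgets satisfy $B\le8d<64d/7$. At those budgets, every pairwise balanced design that removes main-effect and third-order leakage is a foldover.

### 6.2 Connection with Balanced Complexes

Consider a strongly connected closed $k$-dimensional pseudomanifold whose $f_0$ vertices are properly coloured with $k+1$ colours. The indicator vectors of its facets form an indecomposable $k$-trade with $\dim W=f_0-k$. Inequality (4.6) then says that it has at least
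$$2+\frac{2^{k+1}-2}{k+1}(f_0-k-1)$$
facets. This is the facet inequality of the balanced lower bound theorem (Goff et al., 2011; Klee & Novik, 2016), and Construction 2 is modelled on its stacked cross-polytopes. Theorem 4.5 shows that the inequality needs neither a colouring nor a complex.

### 6.3 Limitations and Future Work

The real-rank bound counts queries with multiplicity, as is appropriate for equal-weight estimators. We do not prove a bound by the number of distinct queries for arbitrary real weights. The stronger inequality (4.6) is proved only over $\mathbb F_2$, because an indecomposable integer trade need not remain indecomposable after reduction. Finally, the results locate the budget at which reversal becomes optional, but do not determine the minimax risk above that budget.

## 7 Conclusion

In a design whose odd moments vanish through order $k$, unpaired queries supply at most $(k+2)/2^{k+1}$ dimensions each, and only independent half fractions attain this rate. The cost of cancellation without reversal therefore grows exponentially with the order cancelled. For pairwise balanced designs, the same constant gives the exact budget below which low-order cancellation forces the full symmetry used by CUBE.

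## References

- K. Betsumiya and A. Munemasa. On triply even binary codes. *J. London Math. Soc.* 86, 2012.
- N. A. Butler. Results for two-level fractional factorial designs of resolution IV or more. *J. Statist. Plann. Inference* 137, 2007.
- H. H. Chen and C.-S. Cheng. Doubling and projection: A method of constructing two-level designs of resolution IV. *Ann. Statist.* 34, 2006.
- A. A. Davydov and L. M. Tombak. Quasiperfect linear binary codes with distance 4 and complete caps in projective geometry. *Probl. Inf. Transm.* 25, 1990.
- P. T. Eendebak. A divisibility theorem for odd $J$-characteristics of two-level designs. arXiv:2607.09478, 2026.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.
- F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran and R. T. Witter. An odd estimator for Shapley values. arXiv:2602.01399, 2026.
- J. Geelen. A geometric version of the Andrásfai–Erdős–Sós theorem. *Adv. Appl. Math.* 59, 2014.
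- E. Ghorbani, S. Kamali, G. B. Khosrovshahi and D. S. Krotov. On the volumes and affine types of trades. *Electron. J. Combin.* 27, 2020.
- M. Goff, S. Klee and I. Novik. Balanced complexes and complexes without large missing faces. *Ark. Mat.* 49, 2011.
- T. Kasami, S. Lin and W. W. Peterson. New generalizations of the Reed–Muller codes, I. *IEEE Trans. Inform. Theory* 14, 1968.
- T. Kasami and N. Tokura. On the weight structure of Reed–Muller codes. *IEEE Trans. Inform. Theory* 16, 1970.
- D. Kim, H. Choi, M. J. A. Rasool and G. Oh. CUBE: Contrastive Understanding by Balanced Experiments. arXiv:2509.10825, 2025.
- S. Klee and I. Novik. Lower bound theorems and a generalized lower bound conjecture for balanced simplicial complexes. *Mathematika* 62, 2016.
- X. Liu. Binary divisible codes of maximum dimension. *Int. J. Inf. Coding Theory* 1, 2010.
- D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 61, 2015.
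- S. Nezami and J. Haah. Classification of small triorthogonal codes. *Phys. Rev. A* 106, 2022.
- S. A. Papadakis and V. Petrotou. The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815, 2020.
- H. N. Ward. A bound for divisible codes. *IEEE Trans. Inform. Theory* 38, 1992.
- H. Xu, F. K. H. Phoa and W. K. Wong. Recent developments in nonregular fractional factorial designs. *Statist. Surv.* 3, 2009.

## A Proofs

### A.1 Equality over the Binary Field

**Lemma A.1.** *Let $k\ge3$. If $W$ is $k$-null and $\dim W=\beta_kn$, then $\Gamma$ has a partition into sets $\Gamma^i$ such that $W=\bigoplus_iW|_{\Gamma^i}$. Each $\Gamma^i$ can be identified with $\mathbb F_2^{k+1}$ so that $W|_{\Gamma^i}$ is the space of affine functions.*

*Proof.* The complement of a $k$-trade inside a $k$-trade is again one. Partition $\Gamma$ into indecomposable $k$-trades $\Gamma^i$ of sizes $n_i$. Then
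$$\dim W\le\sum_i\dim W|_{\Gamma^i}\le\sum_i\beta_kn_i.$$
Both inequalities are equalities, which gives the direct sum and $\dim W|_{\Gamma^i}=\beta_kn_i$.

Put $s_i=(n_i-2)/(2^{k+1}-2)$. By (4.6),
$$(k+2)\big(s_i+2^{-k}(1-s_i)\big)=\beta_kn_i\le1+(k+1)s_i.$$
Since $k+2<2^k$, this gives $s_i\le1$, that is, $n_i\le2^{k+1}$.

Every exponent $0\le j\le2^{k+1}-2$ has at most $k$ nonzero binary digits, so $\sum_{b\in\Gamma^i}\ell(b)^j=0$. The Vandermonde determinant then excludes $n_i<2^{k+1}$. Thus $n_i=2^{k+1}$ and $\dim W|_{\Gamma^i}=k+2$. Extend $1$ to a basis of this space. The other $k+1$ functions separate points and give the identification. ∎

*Equality in Corollary 4.8.* Lemma 4.6 forces all columns to be distinct, so $C$ is $k$-null. The length $n=\dim C/\beta_k$ is even because $k+2<2^{k+1}$. Hence $W=C+\langle1\rangle$ is also $k$-null, and (4.5) gives $W=C$. Lemma A.1 now identifies the code. Conversely, $\mathrm{RM}(1,k+1)$ has length $2^{k+1}$, dimension $k+2$ and weights $0,2^k,2^{k+1}$. ∎

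### A.2 Equality for Designs

A union of half-fraction blocks with independent row spaces clearly attains equality in Theorem 4.9. For the converse, assume equality, and use $\Gamma,\lambda,E,L,W$ from the proofs of Theorems 4.7 and 4.9. Lemma 4.6 gives $|\lambda|\equiv1$, so $W$ is $k$-null and Lemma A.1 applies.

We first lift the binary direct sum to $E$. Choose an affine basis $J_i$ of each $\Gamma^i\cong\mathbb F_2^{k+1}$, and put $J=\bigcup_iJ_i$. Restriction $W\to\mathbb F_2^J$ is bijective, so restriction $L\to\mathbb Z^J$ has odd determinant. Therefore $E$ has a basis $(f_p)_{p\in J}$ whose values are rationals with odd denominators and which satisfies $f_p(q)=\mathbf 1\{p=q\}$ on $J$. For $p\in J_i$, the reduction of $f_p$ vanishes outside $\Gamma^i$, and these reductions span $W|_{\Gamma^i}$.

Suppose that $f_p(b)\ne0$ for some $p\in J_i$ and $b\in\Gamma^j$ with $j\ne i$. Choose such a value of least $2$-adic valuation $a\ge1$. For $q_1,\ldots,q_{k-1}\in J_j$,
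$$\sum_{b'\in\Gamma}\lambda(b')f_p(b')f_{q_1}(b')\cdots f_{q_{k-1}}(b')=0.$$
The terms outside $\Gamma^j$ have valuation at least $(k-1)a>a$. Hence the reduction of $2^{-a}f_p|_{\Gamma^j}$ is orthogonal to all polynomials of degree at most $k-1$ on $\mathbb F_2^{k+1}$. By the standard duality $\mathrm{RM}(k-1,k+1)^\perp=\mathrm{RM}(1,k+1)$, it is affine. It vanishes on $J_j$, so it is zero, contradicting the choice of $a$.

Thus $E=\bigoplus_iE|_{\Gamma^i}$, each summand has dimension $k+2$, and $\lambda|_{\Gamma^i}$ annihilates polynomials of degree at most $k$.

It remains to identify one piece. The original coordinates separate points and are affine modulo two. So $k+1$ of them, indexed by $j_1,\ldots,j_{k+1}$, map $\Gamma^i$ bijectively onto $\{0,1\}^{k+1}$. Together with $1$ they form a real basis of $E|_{\Gamma^i}$. Every other coordinate is a $\{0,1\}$-valued real affine function on this cube. It is therefore constant, one of the chosen coordinates, or the complement of one.

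The function $\lambda$ annihilates degree at most $k$ on the cube, so it is plus or minus the parity function. In terms of the residual rows, this says
$$x_1=\pm\prod_{a=1}^{k+1}(x_1x_{j_a})=\pm\,x_{j_1}\cdots x_{j_{k+1}},$$
with a sign that is fixed on the piece. The columns $1,j_1,\ldots,j_{k+1}$ thus form a half fraction, and every other column agrees with one of them up to sign. The piece is a half-fraction block. The ranks of the blocks add up to $\rho$, so their row spaces are independent. ∎
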